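# The Optimal Radius of Individual Sharpness in Domain Generalization: A Cube-Root Law for Convex Shift Models on Gaussian Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization (DG) asks for models whose risk stays low when the source domains are shifted. Song et al. proposed to bound this risk by the individual sharpness of the source losses, measured at a radius proportional to the Wasserstein shift. However, that bound does not hold as stated, which leaves open what radius would make it true. We determine the optimal radius, including its leading constant as $d\to\infty$, in the following model: the loss is a convex Lipschitz function of the sum of parameter and input, the domains are Gaussians $N(\mu_i,\sigma^2I_d)$, and a shift moves each sample by at most $\delta$. One formula covers every $\delta$. For $(\log d)^{3/2}/d\ll\delta/\sigma\ll\sqrt d$, it gives the radius $(2\sigma^2\delta d)^{1/3}$, and random polytope losses show that no asymptotically smaller radius works. In the same range, the optimal radius for global sharpness is asymptotically $\max\{(2\sigma^2\delta d)^{1/3},B\}$, where $B$ bounds the distance of the domain means from their average. This identifies how far apart the domains must be before individual sharpness permits a smaller radius than global sharpness. The cube-root upper bound for individual sharpness extends to Lipschitz images of Gaussians, with a small additive remainder.

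## 1 Introduction

A model trained on a few source domains is usually deployed on data that matches none of them. *Domain generalization* (DG) studies what can be guaranteed in this situation from source data alone. One popular approach is to prefer flat minima [2], which can be sought with Sharpness-Aware Minimization (SAM) [3].

Song, Hwang, Lee, Lee and Lim [1] argued that flatness should be measured separately on each domain. Their Theorem 3.2 makes two assertions. The source loss plus the average *individual sharpness* bounds the average worst-case risk under shifts of size $\delta$, once the perturbation radius reaches some $\rho(\delta)$. The *global sharpness* of the total loss gives no such bound. Their radius does not depend on the dimension, and for Wasserstein shifts it is linear in $\delta$.

However, the first assertion is false in the stated generality, and no distribution-free argument can establish both (Section 3.1). A domain shift may move every sample in its own direction, whereas a parameter perturbation is shared by the whole domain. The cancellation between domains that produces the *fake flat minima* of [1] can therefore occur inside a single domain.

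In this paper, we determine how large a radius overcomes this cancellation. We consider losses $\varphi(\theta+x)$ with $\varphi$ convex and Lipschitz, domains $N(\mu_i,\sigma^2I_d)$, and shifts that move each sample by at most $\delta$. We obtain three results.

First, as $d\to\infty$, the largest shift for which individual sharpness at radius $\rho$ always bounds the worst-case risk is

$$
\delta=(1+o(1))\left(\rho+\sigma\sqrt{2\log d}\right)\left(1-\frac{\sigma\sqrt d}{\sqrt{\sigma^2d+\rho^2}}\right),
$$

uniformly over all $\rho>0$. We prove the bound and construct matching counterexamples. For fixed $\delta$ and $\sigma$, the optimal radius grows like $(2\sigma^2\delta d)^{1/3}$.

Second, we locate the point at which global sharpness becomes suboptimal. Suppose that the domain means lie within $B$ of their average and $(\log d)^{3/2}/d\ll\delta/\sigma\ll\sqrt d$. Then the optimal global radius is $(1+o(1))\max\{(2\sigma^2\delta d)^{1/3},B\}$.

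Third, we give a non-asymptotic individual bound for domains that are Lipschitz images of Gaussians. It has the same cube-root constant and a small additive remainder.

## 2 Preliminaries and Related Work

### 2.1 Domain Generalization

Let $\mathcal D_1,\dots,\mathcal D_S$ be the source distributions. Write $\mathcal L_{\mathcal D}(\theta)=\mathbb E_{x\sim\mathcal D}\,\ell(\theta,x)$, $\mathcal L_i=\mathcal L_{\mathcal D_i}$ and $\mathcal L_{\rm s}=\frac1S\sum_i\mathcal L_i$. Following [1], the average worst-case domain risk is

$$
\mathcal E(\theta;\delta)=\frac1S\sum_{i=1}^S\ \sup_{\mathrm{Div}(\mathcal D\|\mathcal D_i)\le\delta}\mathcal L_{\mathcal D}(\theta).
$$

Unless stated otherwise, $\mathrm{Div}=W_\infty$. The supremum then runs over the laws of $x+Z$, where $x\sim\mathcal D_i$, $\|Z\|\le\delta$, and $Z$ may depend on $x$.

Other DG bounds contain flatness alongside a separate term for domain differences. Cha et al. [2] use a divergence term. Ballas and Diou [4] use a gradient-alignment term and show that curvature does not control it. We ask when sharpness alone accounts for the shift.

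### 2.2 Sharpness-Aware Minimization

Define $\mathcal S_i(\theta;\rho)=\max_{\|\epsilon\|\le\rho}\mathcal L_i(\theta+\epsilon)-\mathcal L_i(\theta)$, and define $\mathcal S_{\rm global}$ in the same way from $\mathcal L_{\rm s}$. We study the two bounds

$$
\mathcal E(\theta;\delta)\le\mathcal L_{\rm s}(\theta)+\frac1S\sum_{i=1}^S\mathcal S_i(\theta;\rho),\tag{I}
$$

$$
\mathcal E(\theta;\delta)\le\mathcal L_{\rm s}(\theta)+\mathcal S_{\rm global}(\theta;\rho).\tag{G}
$$

Input perturbations have been converted into weight perturbations in [5, 6], with bounds in terms of Hessian traces or per-example curvature. SAM and adversarial training have been compared in a linear model [7]. In our model, a parameter perturbation acts as a universal input perturbation [8]. To our knowledge, the optimal radius in (I) or (G) has not been determined before.

Our closest technical precedents come from Gaussian geometry. De, Nadimpalli and Servedio [9] show that a symmetric convex set with small influences contains a large ball, and hence responds strongly to dilation. Our upper bound follows the same two-step pattern, for convex functions and finite perturbations. Our counterexamples adapt the random polytopes of Nazarov [10].

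## 3 Rethinking the Perturbation Radius

Section 3.1 explains why assumptions are needed. Section 3.2 determines the optimal radii, and Section 3.3 treats more general domains.

### 3.1 Pitfalls of a Distribution-Free Bound

To refute (G), Appendix B.2 of [1] uses $\ell(\theta,x)=\theta x$ with $x$ uniform on $\{\pm1\}$. Every $\mathcal L_i$ then vanishes identically, so the same example refutes (I). The gap is in their Lemma B.2, which bounds two quantities above by the same number and then compares them. The following elementary observations limit the possible repairs.

**Proposition 3.1.**

1. Let $\mathrm{Div}$ be KL, total variation, or $W_p$ with $1\le p\le\infty$. If (I) holds for the single domain $\frac1S\sum_i\mathcal D_i$, then (G) holds for $\mathcal D_1,\dots,\mathcal D_S$ at the same radius.
2. Let $S=1$, $\mathcal D_1=N(0,1)$, $\ell(\theta,x)=\varphi(\theta+x)$, and fix $\delta,\rho>0$. For KL, total variation, or $W_p$ with $p<\infty$, (I) fails for some convex 1-Lipschitz $\varphi$. For $W_\infty$, it fails for some bounded, nonconvex, 1-Lipschitz $\varphi$.

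The proof is in Appendix B. A guarantee for (I) that does not also give (G) must use a property of the domains that mixing destroys. It must also restrict the loss and the shift. We therefore adopt the following model.

**Assumption 3.2 (Convex shift model).** The loss is $\ell(\theta,x)=\varphi(\theta+x)$, where $\varphi:\mathbb R^d\to\mathbb R$ is convex and Lipschitz. The domains are $\mathcal D_i=N(\mu_i,\sigma^2I_d)$, and $\mathrm{Div}=W_\infty$.

Here $\theta$ is a bias added to the input or to a feature vector. The domain losses are translates of one another, as in the toy example of [1]. No bound on the Lipschitz constant is imposed.

Our upper bounds persist when the model has further weights, since perturbing them can only increase sharpness. The bounds of type (I) are proved one domain at a time, so they also allow a different $\varphi$ on each domain. For example, they cover a linear classifier with cross-entropy loss if each Gaussian domain–class pair counts as a domain.

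### 3.2 Analysis of the Optimal Radius

Put

$$
\beta=\sqrt{2\log d},\qquad \eta(r)=1-(1+r^2/d)^{-1/2},\qquad \Lambda(r)=(r+\beta)\,\eta(r).
$$

**Theorem 3.3 (Individual sharpness).** For every $\kappa\in(0,1)$ there is $d_0$ such that the following holds for all $d\ge d_0$, $S\ge1$ and $\sigma,\rho>0$. Let $\delta_*=\sigma\Lambda(\rho/\sigma)$.

**(a)** If $\delta\le(1-\kappa)\delta_*$, then (I) holds at every $\theta$ for every instance of Assumption 3.2.

**(b)** There are an instance of Assumption 3.2, with $\varphi$ nonnegative and piecewise linear, and a common minimizer $\theta$ of its domain losses, such that for all $\delta\ge(1+\kappa)\delta_*$,

$$
\mathcal E(\theta;\delta)-\mathcal L_{\rm s}(\theta)>\frac{\delta}{(1+\kappa)\delta_*}\cdot\frac1S\sum_{i=1}^S\mathcal S_i(\theta;\rho).
$$

In particular, (I) fails for these $\delta$.

The two parts are proved in Appendices C and D. Let $\rho_{\rm ind}(\delta)$ be the infimum of the radii at which (I) holds for all instances of Assumption 3.2 and all $\theta$. The theorem gives

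$$
\rho_{\rm ind}(\delta)=(1+o(1))\,\sigma\Lambda^{-1}(\delta/\sigma)\tag{1}
$$

uniformly in $\delta$ (see Appendix E). The table lists the resulting regimes, where $a\ll b$ means $a/b\to0$ as $d\to\infty$.

| Size of the shift | $\rho_{\rm ind}(\delta)$, up to a factor $1+o(1)$ |
|---|---|
| $\delta/\sigma\ll(\log d)^{3/2}/d$ | $(2\sigma\delta d/\beta)^{1/2}$ |
| $(\log d)^{3/2}/d\ll\delta/\sigma\ll\sqrt d$ | $(2\sigma^2\delta d)^{1/3}$ |
| $\delta/\sigma=c\sqrt d$, with $c>0$ fixed | $y\sigma\sqrt d$, where $y-y/\sqrt{1+y^2}=c$ |
| $\delta/\sigma\gg\sqrt d$ | $\delta$ |

In this model, the Wasserstein radius formula of [1] reads $\rho=\delta$. It is asymptotically correct only when the shift is much larger than the typical size $\sigma\sqrt d$ of a domain. At $\rho=\delta=\sigma$, part (b) shows that the excess worst-case risk can exceed the individual sharpness by a factor of order $d/\sqrt{\log d}$.

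Define $\rho_{\rm glob}(\delta,B)$ in the same way for (G). The instances now have any number of domains, subject to $\max_i\|\mu_i-\bar\mu\|\le B$, where $\bar\mu=\frac1S\sum_i\mu_i$.

**Theorem 3.4 (Global sharpness).** Under Assumption 3.2, in every dimension,

$$
\max\left\{\rho_{\rm ind}(\delta),\ B-\sigma\sqrt{2\log_+(\sigma/\delta)}\right\}\le\rho_{\rm glob}(\delta,B)\le\rho_{\rm ind}(\delta)+B .
$$

If $d\to\infty$ and $(\log d)^{3/2}/d\ll\delta/\sigma\ll\sqrt d$, then, uniformly in $B\ge0$,

$$
\rho_{\rm glob}(\delta,B)=(1+o(1))\max\left\{(2\sigma^2\delta d)^{1/3},\,B\right\}.
$$

The proof is in Appendix E, and its lower bounds use at most two domains. In the cube-root range, pooling the domains has no first-order effect on the radius until $B$ reaches $\rho_{\rm ind}$. For larger $B$, both assertions of [1] become true: at radii between $\rho_{\rm ind}$ and $\rho_{\rm glob}$, (I) always holds and (G) can fail.

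### 3.3 Beyond Gaussian Domains

**Theorem 3.5.** Let $\ell(\theta,x)=\varphi(\theta+x)$ with $\varphi$ convex and $L_x$-Lipschitz, and let $\mathrm{Div}=W_\infty$. Suppose that each $\mathcal D_i$ is the image of a standard Gaussian, of any dimension, under a $\sigma$-Lipschitz map into $\mathbb R^d$. If $y\ge1$ and

$$
\delta\le\rho\left[1-\left(1+\frac{\rho^2}{\sigma^2(\sqrt d+y)^2}\right)^{-1/2}\right],
$$

then for every $\theta$,

$$
\mathcal E(\theta;\delta)\le\mathcal L_{\rm s}(\theta)+\frac1S\sum_{i=1}^S\mathcal S_i(\theta;\rho)+\frac{L_x\rho}{\sqrt d}\,e^{-y^2/2}.
$$

The proof is in Appendix F. This class contains anisotropic Gaussians and the outputs of Lipschitz generative networks. By Caffarelli's contraction theorem [11], it also contains all $\sigma^{-2}$-strongly log-concave laws. When $y\ll\sqrt d$ and $\rho\gg\sigma\beta$, the admissible shift is $(1-o(1))\delta_*$.

Other divergences can be handled at the cost of a further remainder. Truncating a displacement $Z$ at norm $\delta$ changes the risk by at most $L_x\mathbb E\|Z\|^p/\delta^{p-1}$. Our upper bounds therefore extend to $W_p$-balls of radius $\delta'$ with the additional term $L_x(\delta')^p/\delta^{p-1}$.

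## 4 Methodology

This section outlines the arguments informally. Take $\sigma=1$, $\theta=0$ and $X\sim N(0,I_d)$.

### 4.1 Splitting a Shift into Two Perturbations

Let $\eta=\eta(\rho)$ and $\|Z\|\le\rho\eta$. Write the shifted sample as the convex combination

$$
X+Z=(1-\eta)\,\frac{X}{1-\eta}+\eta\,\frac Z\eta .
$$

The first point has a uniform direction and norm about $\sqrt{d+\rho^2}$. It thus resembles $X$ plus a *random* perturbation of norm $\rho$. The second point lies in the ball of radius $\rho$. By Jensen's inequality, its loss is at most the domain loss under the *worst* perturbation. Both points are controlled by individual sharpness, however $Z$ depends on $X$.

Two refinements give Theorem 3.3(a). The dilated Gaussian has heavier tails than a bounded perturbation can produce, so we truncate the dilation and prove an exact stochastic comparison. Sharpness also controls $\varphi$ at distance $u$ outside the ball, at a cost of about $e^{u^2/2}$. This cost is affordable until $u\approx\sqrt{2\log d}$, which explains the term $\beta$.

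### 4.2 Random Polytope Losses

Take $\varphi(x)=\max_{j\le N}|\langle a_j,x\rangle|$ for random unit vectors $a_j$. A shift raises the loss of every sample by $\delta$, using the direction $a_j$ that is active at that sample.

At typical points, $\varphi(x)\approx\alpha\|x\|$, where $\alpha$ is determined by $N$. A shared perturbation can raise the loss to about $\alpha\sqrt{d+\rho^2}$ by increasing the norm. It can also raise it to about $\rho$ by following one $a_j$. We choose $N$ to equalize these values. The sharpness is then about $\rho-\alpha\sqrt d=\rho\eta$, matching Section 4.1. For small $\rho$, we use a sum of rarely active hinges, whose sharpness can be computed more precisely.

### 4.3 How Global Sharpness Controls Nearby Domains

Suppose that $B\le(1-\kappa)\rho$. The global perturbation ball then contains all domain means with room to spare. To restore the means in the decomposition above, we add a third point with weight about $\eta/\kappa$. This weight is negligible when $\rho\ll\sqrt d$, so the cube-root constant is unchanged. If instead $B$ exceeds $\rho$ by a sufficient margin, the loss $|x_1|$ on domains centered at $\pm Be_1$ has a fake flat minimum, and (G) fails.

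## 5 Discussion and Future Directions

This paper determines how far the worst-case risk bound of [1] can be taken in the convex shift model. Individual sharpness does bound the risk there, at the radius given by (1). For moderate shifts, its advantage over global sharpness appears once the domain spread exceeds $(2\sigma^2\delta d)^{1/3}$.

Several questions remain. Our counterexamples use superpolynomially many linear pieces in the cube-root range, so smaller models may admit smaller radii. The lower bounds concern additive parameters and do not settle the case in which a multiplicative layer is also perturbed. We determine $\rho_{\rm glob}$ only within a factor of two when $\delta/\sigma$ is of order $\sqrt d$ or larger. Finally, we do not know whether the remainder in Theorem 3.5 can be removed.

# Appendix

## A Notation and Standard Facts

By rescaling and translating the argument of $\varphi$, we assume $\sigma=1$, $\theta=0$ and $\bar\mu=0$. Let $X\sim N(0,I_d)$ and $R=\|X\|$. Let $U$ be an independent uniform unit vector, and let $g$ be a standard normal variable with density $\gamma$. Put

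$$
F(\epsilon)=\mathbb E\varphi(X+\epsilon),\qquad s(\rho)=\max_{\|\epsilon\|\le\rho}F(\epsilon)-F(0),\qquad A(\delta)=\mathbb E\max_{\|z\|\le\delta}\varphi(X+z)-F(0).
$$

For one domain, (I) says that $A(\delta)\le s(\rho)$. We also write

$$
n=\sqrt{d+\rho^2},\qquad \Delta=n-\sqrt d,\qquad\text{so that }\ \eta(\rho)=\Delta/n .
$$

We use the following standard facts, for $y\ge0$.

- Gaussian concentration gives $\Pr(\|X+\epsilon\|>\sqrt{d+\|\epsilon\|^2}+y)\le e^{-y^2/2}$. Since $\operatorname{Var}R\le1$, we have $\mathbb ER\ge\sqrt{d-1}$.
- We have $\mathbb E(|g|-y)_+\le e^{-y^2/2}$ and $\Pr(g>y)\ge y\gamma(y)/(1+y^2)$.
- Since $RU_1$ is standard normal, the even moments of $\sqrt d\,U_1$ are at most those of $g$. Hence $\Pr(|U_1|>y)\le2e^{-dy^2/2}$ and $\mathbb Ee^{dU_1^2/4}\le\sqrt2$.
- A ball or sphere of radius $r$ has an $\varepsilon$-net of at most $(1+2r/\varepsilon)^d$ points.

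Throughout, $o(1)$ refers to $d\to\infty$ with $\kappa$ fixed, uniformly over the stated range of $\rho$.

## B Proof of Proposition 3.1

For part 1, suppose that $\mathrm{Div}(\mathcal D_i'\|\mathcal D_i)\le\delta$ for all $i$. Then the uniform mixtures are also within divergence $\delta$. This follows from joint convexity for KL and total variation, and from mixing the couplings for $W_p$. Thus $\mathcal E$ is at most the worst-case risk of the pooled domain, whose loss is $\mathcal L_{\rm s}$ and whose sharpness is $\mathcal S_{\rm global}$.

For part 2, take $\varphi(x)=(x-\tau)_+$ with $\tau$ large. At $\theta=0$, the right side of (I) is at most $e^{-(\tau-\rho)^2/2}$. The law $(1-q)N(0,1)+qN(2\tau,1)$ has risk at least $q\tau$. Relative to $N(0,1)$, it satisfies $\mathrm{KL}\le2q\tau^2$, $\mathrm{TV}\le q$ and $W_p^p\le q(2\tau)^p$. An admissible $q$ can therefore be chosen polynomially small in $\tau$, and (I) fails for large $\tau$.

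For $W_\infty$, take $\varphi(x)=\cos(kx)/k$ with $k=\pi/\delta$. The worst-case risk is $1/k$, whereas $\mathcal L_1\le e^{-k^2/2}/k$ everywhere. ∎

## C Proof of Theorem 3.3(a)

### C.1 Lemmas

Let $R_0=\sqrt d+\beta+3$, and let $\Pi$ be the Euclidean projection onto the centered ball of radius $R_0$.

**Lemma C.1 (Truncated dilation).** For $d\ge2$, every convex Lipschitz $\varphi$ and every $\lambda\in[0,1]$,

$$
\mathbb E\varphi\left(X+\lambda\tfrac{\Delta}{R_0}\Pi X\right)\le F(0)+\lambda s(\rho).
$$

*Proof.* By convexity in $\lambda$, it suffices to treat $\lambda=1$. The function $r\mapsto\mathbb E\varphi(rU)$ is even and convex, hence nondecreasing for $r\ge0$. Both $X+\frac\Delta{R_0}\Pi X$ and $X+\rho U$ are rotation invariant. The norm of the first is at most $q_\rho(R)$, where

$$
q_\rho(r)=r+\Delta\min\{r/\sqrt d,1\}.
$$

Since $\mathbb E\varphi(X+\rho U)\le F(0)+s(\rho)$, it is enough to show that $\|X+\rho e_1\|$ stochastically dominates $q_\rho(R)$.

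Let $m(x)=\mathbb Ee^{xU_1}$ and $b=m'/m$. We first prove the following Bessel-ratio bound, due to Amos [12]:

$$
b(x)\ge b_0(x):=\frac{2x}{d+\sqrt{d^2+4x^2}},\qquad x>0.\tag{2}
$$

The function $y\mapsto\mathbb Ee^{\langle y,U\rangle}$ equals its own Laplacian. Hence $m''+(d-1)m'/x=m$, and so $b'=1-b^2-(d-1)b/x$. The function $b_0$ is increasing, $b_0(x)/x$ is decreasing, and $1-b_0^2=db_0/x$. Thus

$$
b_0'\le b_0/x=1-b_0^2-(d-1)b_0/x .
$$

It follows that $x^{d-1}\exp\left(\int_0^x(b+b_0)\right)(b-b_0)$ is nondecreasing. It vanishes at $0$, which proves (2).

Let $\Gamma(\rho,r)=\Pr(\|X+\rho e_1\|\le r)$. Differentiating the Gaussian density in $\rho$ and applying the divergence theorem gives

$$
\partial_\rho\Gamma=-b(\rho r)\,\partial_r\Gamma .
$$

Fix $r>0$ and put $k=\min\{r/\sqrt d,1\}$. Then $q_\rho(r)\ge kn$ and $b_0(\rho n)=\rho/n$. Therefore

$$
b(\rho q_\rho(r))\ge b_0(k\rho n)\ge k\,b_0(\rho n)=k\rho/n=\partial_\rho q_\rho(r).
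$$

So $\Gamma(\rho,q_\rho(r))$ is nonincreasing in $\rho$, and

$$
\Gamma(\rho,q_\rho(r))\le\Pr(R\le r)=\Pr\big(q_\rho(R)\le q_\rho(r)\big).
$$

Since $q_\rho$ is an increasing bijection of $[0,\infty)$, this is the required domination. ∎

For $r>\rho$, define the increasing function

$$
M(r)=11\,r\,h^{-2}e^{(r-\rho+1)^2/2},\qquad h=\min\{\rho,1\},
$$

and set $M(r)=0$ for $r\le\rho$.

**Lemma C.2 (Pointwise control).** For every convex Lipschitz $\varphi$ and every $x$,

$$
\varphi(x)\le F(0)+s(\rho)\big(1+M(\|x\|)\big).
$$

*Proof.* Jensen's inequality gives $\varphi\le F$, which settles the case $\|x\|\le\rho$. Let $x=rv$ with $\|v\|=1$ and $r>\rho$. Put $\psi(y)=\mathbb E\varphi(yv+X_\perp)$, where $X_\perp$ is the component of $X$ orthogonal to $v$. Then $\psi$ is convex and Lipschitz, $\varphi(x)\le\psi(r)$, and $\mathbb E\psi(g+y)=F(yv)$. Consider

$$
I_1=\psi(r)-\mathbb E\psi(g)-r\,\mathbb E\psi'(g),\qquad I_2=\mathbb E\big[\psi(g+\rho)+\psi(g-\rho)-2\psi(g)\big].
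$$

We claim that

$$
I_1\le5rh^{-2}e^{(r-\rho+1)^2/2}\,I_2.\tag{3}
$$

Both sides are linear in $\psi$ and vanish on affine functions. Up to an affine function, $\psi(y)=\int[(y-u)_+-(-u)_+]\,\psi''(du)$, where $\psi''$ is a finite positive measure. It therefore suffices to check (3) for $\psi(y)=(y-u)_+$.

For this function, $I_1=(r-u)_+-\mathbb E(g-u)_+-r\Pr(g>u)$. Hence

$$
I_1\le\begin{cases}0,&u\ge r,\\ r,&0\le u<r,\\ r\Pr(g\le u)\le re^{-u^2/2},&u<0.\end{cases}
$$

Let $u'$ be the point closest to $0$ with $|u'-u|\le\rho-h$. Then

$$
I_2=\mathbb E(\rho-|g-u|)_+\ge\mathbb E(h-|g-u'|)_+=\gamma(u')\int(h-|z|)_+e^{-z^2/2}\cosh(u'z)\,dz\ge\tfrac15h^2e^{-u'^2/2}.
$$

We always have $|u'|\le|u|$, and $|u'|\le r-\rho+1$ when $0\le u<r$. This proves (3).

For the original $\psi$, we have $I_2\le2s(\rho)$. Convexity of $F$ gives $\mathbb E\psi'(g)\le s(\rho)/\rho\le s(\rho)/h^2$. Substituting these bounds into (3) completes the proof. ∎

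**Lemma C.3 (Tail contribution).** Fix $\kappa\in(0,\frac12)$. Let $t=(1-\kappa)(\rho+\beta)$ and $V=t+(R-R_0)_+$. Then $\frac\Delta{R_0}\mathbb EM(V)=o(1)$, uniformly in $\rho>0$.

*Proof.* Put $z=\rho+\beta$ and $c=t-\rho+1=\beta+1-\kappa z$. For large $d$, we have $c\le\beta-\kappa z/2$ and $\rho/h\le z$. Also $\Delta/R_0\le\rho^2/(2d)$.

Split according to the value $j=\lceil(R-R_0)_+\rceil$. On the $j$-th event, $V\le z(1+j)$. If moreover $V>\rho$, then $0<V-\rho+1\le c+j$, and

$$
(c+j)^2\le(\beta+j)(\beta+j-\kappa z/2)\le(\beta+j)^2-\kappa\beta z/2 .
$$

For $j\ge1$, this event has probability at most $e^{-(\beta+j+2)^2/2}$. Using $e^{\beta^2/2}=d$ for $j=0$, we obtain

$$
\frac\Delta{R_0}\mathbb EM(V)\le\frac{11z^3}{2d}\,e^{-\kappa\beta z/4}\Big(d+\sum_{j\ge1}(1+j)e^{-2j}\Big)\le11z^3e^{-\kappa\beta z/4}.
$$

The last expression tends to $0$ uniformly over $z\ge\beta$. ∎

### C.2 Proof of the Bound

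The next proposition treats single and pooled domains together.

**Proposition C.4.** Fix $\kappa\in(0,\frac12)$ and let $d$ be large in terms of $\kappa$. For $\rho>0$, put

$$
a=(1-\kappa)\Delta/R_0,\qquad \tilde\eta=\frac a{1+a},\qquad t=(1-\kappa)(\rho+\beta).
$$

Under Assumption 3.2 with $\sigma=1$, (G) holds in each of the following cases:

1. $B=0$ and $\delta\le\tilde\eta t$;
2. $B\le(1-\kappa)\rho$ and $\delta\le\frac{\kappa}{\kappa+\tilde\eta}\,\tilde\eta t$.

Moreover, $\tilde\eta\le\eta(\rho)$ and $\tilde\eta t\ge(1-\kappa)^3\Lambda(\rho)$.

*Proof.* Let $\mu=\mu_i$ for a uniform index $i$ independent of $X$. Write $L^*=\max_{\|\epsilon\|\le\rho}\mathcal L_{\rm s}(\epsilon)$ and $\bar s=L^*-\mathcal L_{\rm s}(0)$.

Since $\mathbb E\mu=0$, Jensen's inequality gives $F\le\mathcal L_{\rm s}$. Since $\|\mu\|\le(1-\kappa)\rho$, convexity gives $\mathcal L_{\rm s}(0)=\mathbb EF(\mu)\le F(0)+(1-\kappa)s(\rho)$. Therefore

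$$
F(0)+s(\rho)\le L^*,\qquad s(\rho)\le\bar s/\kappa.\tag{4}
$$

Set $\zeta=0$ in case 1 and $\zeta=\tilde\eta/(\kappa+\tilde\eta)$ in case 2. In both cases, $\delta\le(1-\zeta)\tilde\eta t$. Given any random $Z$ with $\|Z\|\le\delta$, define

$$
P=X+a\Pi X,\qquad Q=X-\Pi X+\frac{Z}{(1-\zeta)\tilde\eta}.
$$

Then $\|Q\|\le V$, and we have the convex combination

$$
X+\mu+Z=(1-\zeta)(1-\tilde\eta)\,(P+\mu)+(1-\zeta)\tilde\eta\,Q+\zeta\,\big(X+(1+\kappa)\mu\big).
$$

This identity uses $(1-\tilde\eta)a=\tilde\eta$, together with $\mu=0$ in case 1 and $\zeta\kappa=(1-\zeta)\tilde\eta$ in case 2. We bound the loss at each of the three points.

- Lemma C.1, applied to $x\mapsto\mathbb E\varphi(x+\mu)$, gives $\mathbb E\varphi(P+\mu)\le L^*-\kappa\bar s$.
- Lemma C.2 and (4) give $\mathbb E\varphi(Q)\le L^*+(\bar s/\kappa)\,\mathbb EM(V)$.
- Since $(1+\kappa)\|\mu\|\le\rho$, (4) gives $\mathbb E\varphi(X+(1+\kappa)\mu)\le L^*$.

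By convexity,

$$
\mathbb E\varphi(X+\mu+Z)\le L^*+(1-\zeta)(1-\tilde\eta)\,\bar s\left(\frac{a\,\mathbb EM(V)}\kappa-\kappa\right).
$$

By Lemma C.3, the last factor is negative for large $d$. This proves (G).

Finally, $\eta(\rho)=a_0/(1+a_0)$ with $a_0=\Delta/\sqrt d$. For large $d$, we have $(1-\kappa)^2a_0\le a\le a_0$. Hence $(1-\kappa)^2\eta(\rho)\le\tilde\eta\le\eta(\rho)$. ∎

To obtain Theorem 3.3(a), apply case 1 with $\kappa/3$ to each domain separately and average over the domains. ∎

## D Proof of Theorem 3.3(b)

We take every domain equal to $N(0,I_d)$ and choose $\varphi$ even. Then $\theta=0$ minimizes every domain loss.

Fix $\kappa\in(0,\frac1{10}]$. We construct $\varphi$ with $A(\delta')>s(\rho)$ for some $\delta'\le(1+C\kappa)\Lambda(\rho)$, where $C$ is an absolute constant. The function $A$ is convex with $A(0)=0$, because $\delta\mapsto\max_{\|u\|\le1}\varphi(x+\delta u)$ is convex. Hence $A(\delta)>(\delta/\delta')s(\rho)$ for all $\delta\ge\delta'$, and the theorem follows after rescaling $\kappa$.

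If $\rho\ge d$, take $\varphi(x)=|x_1|$. Then $A(\delta)=\delta$ and $s(\rho)\le\rho=(1+o(1))\Lambda(\rho)$. In the remaining cases, $a_1,\dots,a_N$ are independent uniform unit vectors.

### D.1 Radii $d^{3/10}\le\rho\le d$

Put

$$
w=3\beta,\quad \tau=\rho+w,\quad r_1=n+w,\quad \alpha=\tau/r_1,\quad p(u)=\Pr(|U_1|>u),\quad N=\left\lfloor\frac1{d^3p(\alpha)}\right\rfloor .
$$

For large $d$, we have $r_1\le2d$ and $1>\alpha\ge\rho/n\ge d^{-1/5}/2$. In particular, $d^3p(\alpha)=o(1)$, so $N\ge1/(2d^3p(\alpha))$. Let

$$
\varphi(x)=\max_{j\le N}|\langle a_j,x\rangle| .
$$

This function is 1-Lipschitz and satisfies $A(\delta)=\delta$. It remains to show that $s(\rho)\le(1+o(1))\Lambda(\rho)$ with positive probability.

**The perturbed loss.** Fix $\|\epsilon\|\le\rho$ and put $Y=X+\epsilon$. Then

$$
F(\epsilon)\le\tau+\mathbb E\big[\|Y\|\mathbf 1_{\|Y\|>r_1}\big]+\sum_j\xi_j,\qquad \xi_j=\mathbb E_X\big[(|\langle a_j,Y\rangle|-\tau)_+\mathbf 1_{\|Y\|\le r_1}\big].
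$$

By Cauchy–Schwarz, the middle term is at most $ne^{-w^2/4}\le1/d$. The $\xi_j$ are independent and satisfy

$$
0\le\xi_j\le\mathbb E(|g|-w)_+\le d^{-9},\qquad \sum_j\mathbb E\xi_j\le Nr_1p(\alpha)\le2/d^2 .
$$

Using $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp(d^3\sum_j\xi_j)\le e^{4d}$. Thus $\Pr(\sum_j\xi_j>1/d)\le e^{4d-d^2}$.

Take a union bound over a $1/d$-net of the ball, which has at most $(3d^2)^d$ points. Since $F$ is 1-Lipschitz, with probability $1-o(1)$,

$$
\max_{\|\epsilon\|\le\rho}F(\epsilon)\le\tau+3/d.\tag{5}
$$

**The unperturbed loss.** Put $y=10\log d/(d\alpha)$, which is at most $\alpha$ for large $d$. The density of $U_1$ is proportional to $(1-u^2)^{(d-3)/2}$. For $\alpha\le u<1$, we have $1-(u-y)^2\ge(1+y\alpha)(1-u^2)$. Consequently,

$$
p(\alpha-y)\ge(1+y\alpha)^{(d-3)/2}\,p(\alpha)\ge2d^4p(\alpha)\ge d/N .
$$

Each fixed unit vector $v$ therefore has $\varphi(v)\le\alpha-y$ with probability at most $e^{-d}$. By Markov's inequality, with probability $1-o(1)$ such vectors form at most a $1/d$ fraction of the sphere. In that case,

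$$
F(0)=\mathbb ER\cdot\mathbb E\varphi(U)\ge\sqrt{d-1}\,(\alpha-y)(1-1/d)=\alpha\sqrt d-O(d^{-3/10}\log d).\tag{6}
$$

**Conclusion.** Subtracting (6) from (5) gives

$$
s(\rho)\le\frac{(\rho+w)(\Delta+w)}{n+w}+O(d^{-3/10}\log d).
$$

In the present range, $\rho\ge\Delta\ge d^{1/10}/3\gg w$ and $\rho\Delta/n\ge d^{-1/10}/3$. Hence $s(\rho)\le(1+o(1))\rho\Delta/n\le(1+o(1))\Lambda(\rho)$. ∎

### D.2 Radii $0<\rho\le d^{3/10}$

Put

$$
\rho_1=\frac\rho{1-\kappa},\qquad \tau=(1+\kappa)(\rho_1+\beta),\qquad N=\left\lceil e^{(1/2-\kappa^2/8)\tau^2}\right\rceil,
$$

and let

$$
\varphi(x)=\sum_{j\le N}\big(|\langle a_j,x\rangle|-\tau\big)_+ .
$$

Note that $\beta\le\tau=O(d^{3/10})$. Define

$$
\omega=\sqrt{1+\frac{\rho_1^2}{d-1}},\qquad \delta_0=\tau(1-1/\omega),\qquad \delta_1=(1+\kappa)\delta_0,\qquad \delta'=(1+4\kappa)\delta_1 .
$$

Then $\delta_0=(1+o(1))\tau\rho_1^2/(2d)$. Hence $\delta'\le(1+C\kappa)\Lambda(\rho)$ and $\delta'=o(1)$.

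Let $H(y)=\mathbb E(|g|-y)_+$ and $W(\delta)=H(\tau-\delta)-H(\tau)$. The function $W$ is convex with $W(0)=0$. For large $d$ and $\delta\ge0$,

$$
W(\delta)\ge\delta\Pr(|g|>\tau)\ge\frac{\delta}{2\tau}e^{-\tau^2/2}.\tag{7}
$$

**Step 1: The worst-case risk.** Let $f(y)=(|y|+\delta'-\tau)_+-(|y|-\tau)_+$. Then $0\le f\le\delta'$ and $\mathbb Ef(g)=W(\delta')$. Let $E_j$ be the event that $|\langle a_k,X\rangle|>\tau-\delta'$ for some $k\ne j$. We have

$$
\max_{\|z\|\le\delta'}\varphi(X+z)-\varphi(X)\ge\sum_jf(\langle a_j,X\rangle)\mathbf 1_{E_j^c}.
$$

Indeed, at most one summand is nonzero. If it is the $j$-th, all other hinges vanish at $X$, and one of $z=\pm\delta'a_j$ gains at least that amount.

Condition on $X$ and $a_j$. If $R\le\sqrt d+2\tau$, the conditional probability of $E_j$ is at most

$$
2N\exp\left(-\frac{d(\tau-1)^2}{2(\sqrt d+2\tau)^2}\right)=2Ne^{-(1-o(1))\tau^2/2}=o(1).
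$$

Averaging over $X$ and all the $a_k$, and using (7), we get

$$
\mathbb E\big[f(\langle a_j,X\rangle)\mathbf 1_{E_j}\big]\le o(1)\,W(\delta')+\delta'e^{-2\tau^2}=o(W(\delta')).
$$

Markov's inequality now shows that, with probability $1-o(1)$ over the $a_k$,

$$
A(\delta')\ge(1-\kappa)NW(\delta')\ge(1-\kappa)(1+4\kappa)NW(\delta_1)>(1+2\kappa)NW(\delta_1).\tag{8}
$$

**Step 2: A fixed perturbation.** Let $G(y)=\mathbb E(|g+y|-\tau)_+-H(\tau)$. This function is even, convex and nonnegative, and

$$
F(\epsilon)-F(0)=\sum_jG(\langle a_j,\epsilon\rangle).
$$

Put $\xi=G(\rho_1U_1)$. Jensen's inequality in $R$, together with $\mathbb ER\ge\sqrt{d-1}$, gives

$$
\mathbb E\xi\le\mathbb E\,G\!\left(\frac{\rho_1RU_1}{\sqrt{d-1}}\right)=\mathbb E(\omega|g|-\tau)_+-H(\tau)=\omega H(\tau-\delta_0)-H(\tau).
$$

The Gaussian tail lower bound in Appendix A gives $(\log H)'(y)\le-y$ for $y>0$. Hence, for large $d$,

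$$
\frac{H(\tau-\delta_1)}{H(\tau-\delta_0)}\ge1+\frac{\kappa\delta_0\tau}2=1+\frac{\kappa\tau^2}{2\omega}(\omega-1)\ge\omega .
$$

It follows that $\mathbb E\xi\le W(\delta_1)$.

**Step 3: All perturbations.** We have $G(0)=G'(0)=0$ and $G''(y)=\gamma(\tau-y)+\gamma(\tau+y)$. Thus $\xi\le KU_1^2$, where $K=\rho_1^2\gamma(\tau-\rho_1)$. Set $\lambda=\kappa d/(4\tau^2K)$, so that $\lambda\xi\le\kappa dU_1^2/(4\tau^2)$.

If $\lambda\xi\le\kappa$, then $e^{\lambda\xi}\le1+(1+\kappa)\lambda\xi$. Otherwise $dU_1^2>4\tau^2$, and

$$
e^{\lambda\xi}\le e^{dU_1^2/8}\le e^{dU_1^2/4}e^{-\tau^2/2}.
$$

Therefore $\mathbb Ee^{\lambda\xi}\le1+(1+\kappa)\lambda W(\delta_1)+\sqrt2\,e^{-\tau^2/2}$. Since $N\le e^{\tau^2/2}$ for large $d$, every fixed unit vector $v$ satisfies

$$
\mathbb E\exp\big(\lambda[F(\rho_1v)-F(0)]\big)\le\exp\big((1+\kappa)\lambda NW(\delta_1)+2\big).
$$

Take a $\kappa$-net of the unit sphere with at most $(3/\kappa)^d$ points. Its convex hull, scaled by $\rho_1$, contains the ball of radius $\rho$. Apply Markov's inequality at each net point and use the convexity of $F$. With probability at least $1-e^2(3/4)^d$,

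$$
s(\rho)\le(1+\kappa)NW(\delta_1)+\frac{d\log(4/\kappa)}\lambda=(1+\kappa)NW(\delta_1)+O_\kappa(\tau^2K).
$$

Since $\tau-\rho_1=\beta+\kappa\tau/(1+\kappa)$, and by (7),

$$
K\le\frac{\rho_1^2}d\,e^{-\kappa^2\tau^2/4},\qquad NW(\delta_1)\ge\frac{\rho_1^2}{5d}\,e^{-\kappa^2\tau^2/8}.
$$

Thus $\tau^2K=o(NW(\delta_1))$, and $s(\rho)\le(1+2\kappa)NW(\delta_1)$. Together with (8), this gives $A(\delta')>s(\rho)$ with probability $1-o(1)$. ∎

## E Proofs of Equation (1) and Theorem 3.4

**Equation (1).** For large $d$, Theorem 3.3 gives

$$
\Lambda^{-1}\big(\delta/(1+\kappa)\big)\le\rho_{\rm ind}(\delta)\le\Lambda^{-1}\big(\delta/(1-\kappa)\big).
$$

With $\omega=\sqrt{1+r^2/d}$, we have

$$
\frac{r\Lambda'(r)}{\Lambda(r)}=\frac r{r+\beta}+\frac{\omega+1}{\omega^2}\ge\frac12 .
$$

The first summand gives this bound when $r\ge\beta$, and the second gives it when $r\le\beta\le\sqrt d$. Hence $\Lambda^{-1}(c\delta)\le c^2\Lambda^{-1}(\delta)$ for $c\ge1$, which proves (1). The first two rows of the table follow from $\Lambda(r)=(1+o(1))(r+\beta)r^2/(2d)$ for $r\ll\sqrt d$. The last two follow from $\beta\ll\sqrt d$.

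**Bounds in every dimension.** Taking a single domain shows that $\rho_{\rm glob}\ge\rho_{\rm ind}$.

Next take $\varphi(x)=|x_1|$ and two domains with means $\pm Be_1$. Then $\mathcal E-\mathcal L_{\rm s}=\delta$ and $\mathcal L_{\rm s}(\epsilon)=\mathbb E\max\{B,|g+\epsilon_1|\}$. For $\rho<B$,

$$
\mathcal S_{\rm global}(0;\rho)\le\mathbb E(|g|+\rho-B)_+\le e^{-(B-\rho)^2/2}.
$$

This is less than $\delta$ whenever $\rho<B-\sqrt{2\log_+(1/\delta)}$, so (G) fails at those radii.

For the upper bound, let $\rho>\rho_{\rm ind}(\delta)$. In any instance, the worst-case risk of domain $i$ is at most

$$
\max_{\|\epsilon\|\le\rho}F(\mu_i+\epsilon)\le\max_{\|\epsilon\|\le\rho+B}F(\epsilon)\le\max_{\|\epsilon\|\le\rho+B}\mathcal L_{\rm s}(\epsilon).
$$

The last step is Jensen's inequality. Averaging over $i$ gives (G) at radius $\rho+B$.

**The sharp threshold.** Put $r_0=(2\delta d)^{1/3}$, so that $\beta\ll r_0\ll\sqrt d$. We have $\rho_{\rm ind}=(1+o(1))r_0$ and $\sqrt{2\log_+(1/\delta)}\le\beta$. The lower bounds above therefore give $\rho_{\rm glob}\ge(1-o(1))\max\{r_0,B\}$.

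Conversely, fix $\kappa\in(0,\frac12)$. At $\rho=r_0/(1-2\kappa)$, we have $\tilde\eta=o(1)$. By Proposition C.4, for large $d$,

$$
\frac{\kappa}{\kappa+\tilde\eta}\,\tilde\eta t\ge(1-o(1))\left(\frac{1-\kappa}{1-2\kappa}\right)^3\delta\ge\delta .
$$

The left side increases with $\rho$. Case 2 of Proposition C.4 therefore applies at $\rho=\max\{r_0,B\}/(1-2\kappa)$, for every $B$. Letting $\kappa\to0$ completes the proof. ∎

## F Proof of Theorem 3.5

It suffices to treat one centered domain with $\sigma=1$ and $\theta=0$. Write its sample as $Y=T(\xi)$, where $\xi$ is standard Gaussian and $T$ is 1-Lipschitz. Let $X\sim N(0,I_d)$ be independent of $\xi$. Put $v=\rho/(\sqrt d+y)$ and $\omega=\sqrt{1+v^2}$. We first show, by a standard Gaussian interpolation (compare [14]), that

$$
\mathbb E\varphi(\omega Y)\le\mathbb E\varphi(Y+vX).\tag{9}
$$

By mollification, we may assume that $\varphi$ is smooth with bounded first and second derivatives.

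We use the Gaussian covariance identity [13]. For Lipschitz $f_1,f_2$, it states that

$$
\operatorname{Cov}(f_1(\xi),f_2(\xi))=\int_0^1\mathbb E\langle\nabla f_1(\xi_r),\nabla f_2(\xi)\rangle\,dr,
$$

where $\xi_r=r\xi+\sqrt{1-r^2}\,\xi'$ and $\xi'$ is an independent copy of $\xi$. Let $J$ be the Jacobian of $T$, so that $\|J\|_{\rm op}\le1$ almost everywhere. For smooth convex $\psi$ with bounded Hessian, applying the identity coordinatewise gives

$$
\mathbb E\langle Y,\nabla\psi(Y)\rangle=\int_0^1\mathbb E\operatorname{tr}\big(\nabla^2\psi(Y)J(\xi)J(\xi_r)^\top\big)\,dr\le\mathbb E\operatorname{tr}\nabla^2\psi(Y).\tag{10}
$$

For $0<u<v^2$, let $c=\sqrt{\omega^2-u}$ and $Y_u=cY+\sqrt u\,X$. Gaussian integration by parts in $X$ gives

$$
\frac d{du}\mathbb E\varphi(Y_u)=\frac12\mathbb E\operatorname{tr}\nabla^2\varphi(Y_u)-\frac1{2c}\mathbb E\langle Y,\nabla\varphi(Y_u)\rangle .
$$

This is nonnegative by (10), applied conditionally on $X$ to $\psi(x)=\varphi(cx+\sqrt u\,X)$. Integrating in $u$ proves (9).

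Let $L^*=\max_{\|\epsilon\|\le\rho}\mathbb E\varphi(Y+\epsilon)$. Projecting $vX$ onto the ball of radius $\rho$ and using $y\ge1$, we get

$$
\mathbb E\varphi(Y+vX)\le L^*+L_xv\,\mathbb E(R-\sqrt d-y)_+\le L^*+\frac{L_x\rho}{\sqrt d}e^{-y^2/2}.
$$

Finally, let $\lambda=1-1/\omega$ and $\|Z\|\le\delta\le\lambda\rho$. Since $Y$ is centered, Jensen's inequality gives $\varphi\le L^*$ on the ball of radius $\rho$. Hence

$$
\mathbb E\varphi(Y+Z)\le(1-\lambda)\,\mathbb E\varphi(\omega Y)+\lambda\,\mathbb E\varphi(Z/\lambda)\le L^*+\frac{L_x\rho}{\sqrt d}e^{-y^2/2}.\qquad∎
$$
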